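# Local Regularizers Cannot Learn Neural Networks Transductively

Claude

*Autonomous unpublished manuscript*

## Abstract

Jafar, Asilis and Dughmi (2025) used secret sharing to build a class with infinitely many labels that no local regularizer learns transductively. They conjectured that the same class defeats local regularizers in the PAC model, and raised the possibility that the two models differ in this respect. We show that the models do differ, and on some of the most familiar binary classes. In every dimension $p\ge 13$, consider intersections of two halfspaces, or any fully connected ReLU or threshold architecture with at least two units in its first hidden layer. An ordinary regularizer PAC learns each of these classes, yet every local regularizer has worst-case transductive error at least $1/2-o(1)$. Error close to $1/2$ persists when the regularizer is randomized, retuned for each sample size, and allowed to misclassify a small constant fraction of the training set. We also refute the conjecture: a simple local regularizer PAC learns the secret-sharing class.

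## 1 Introduction

One of the oldest guarantees in learning theory is a leave-one-out bound for a regularized algorithm. On any linearly separable sample in $\mathbb R^p$, the support vector machine makes at most $p+1$ leave-one-out mistakes (Vapnik and Chervonenkis, 1974). In current language, it is a *transductive learner*. Every binary class of finite VC dimension has such a learner, namely the one-inclusion algorithm of Haussler, Littlestone and Warmuth (1994). That algorithm bears little resemblance to practice, so it is natural to ask how far regularization alone can go.

An ordinary regularizer always yields a proper learner, and some multiclass problems have no proper learner (Daniely and Shalev-Shwartz, 2014). Asilis et al. (2024a,b) therefore proposed *local regularizers*, whose preferences among hypotheses may vary with the test point. Jafar, Asilis and Dughmi (2025) showed that these fail transductively on a learnable class $\mathcal H_{\rm otp}$ derived from the one-time pad. Hou (2026) then found a different class, built from tournaments, on which they fail in the PAC model as well.

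Both counterexamples were designed for the purpose, and both use infinitely many labels. They leave open whether regularization suffices for the classes on which it is actually used. They also leave open the two questions with which Jafar et al. conclude. Can a class be learnable by a local regularizer in the PAC model but not in the transductive model? And what happens to $\mathcal H_{\rm otp}$ in the PAC model?

Our main result, Theorem 4.4, shows that the guarantee for one halfspace is lost as soon as there are two. It applies in every dimension $p\ge 13$ to intersections of $k\ge2$ halfspaces, to oblique decision trees, and to fully connected threshold and ReLU networks of any depth and widths with at least two first-layer units. On each of these fixed classes, at all large sample sizes, local regularization is in the worst case essentially no better than a coin flip. The same is true of maximum-margin ReLU networks, and of every other learner that sees its training set only through the set of consistent hypotheses. The theorem also covers regularizers that trade a small constant amount of training error against their penalty, which the results of Jafar et al. and Hou do not. Since ordinary regularizers PAC learn all of these classes, the two models are separated.

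The familiar obstructions for binary classes do not give this. It is folklore that empirical risk minimization with bad tie-breaking can have leave-one-out error one (see, e.g., Dewasurendra, 2026). The *hollow stars* of Bousquet et al. (2020) obstruct proper learners, but a local regularizer handles a hollow star by favoring, at each point, the label of the star's center.

We start instead from the idea of Jafar et al. of coupling several instances so that they make incompatible demands on one test point. Take an $N\times N$ grid. For each row, include the hypothesis that is $1$ on that row only. For each column, include the hypothesis that is $0$ on that column only. One instance is row $i$ labeled $1$, and another is column $j$ labeled $0$. If the point $(i,j)$ is held out, both training sets leave the same two hypotheses, but the correct answers are opposite.

Two difficulties remain. First, a network class has many other hypotheses, and these could rescue the learner. We use $o(N)$ examples to confine the class to prescribed small regions of parameter space. Programming a parameter space through constraints is in the spirit of Mnëv (1988) and Blum and Rivest (1992). Second, a regularizer that tolerates a single training mistake can learn the grid: at $(i,j)$ it penalizes row $i$ and column $j$. To prevent this we add decoy hypotheses, and we hide the grid at a random location and scale using the amenability of the group of dilations and translations.

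The question about $\mathcal H_{\rm otp}$ is settled in Section 5, against the conjecture. That class is PAC learned by the local regularizer that prefers the hypothesis staying constant for longest to the right of the test point.

## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$. The vector $e_l$ is the $l$th standard basis vector, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm. For a set $W$ of vectors, $W^2=W\times W$ and $\langle W,\zeta\rangle=\{\langle w,\zeta\rangle:w\in W\}$.

### 2.2 Learning Theory

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A **sample** $T$ is a finite sequence of labeled examples, possibly with repetitions. We write $\mathrm{err}_T(h)$ for the number of mistakes of $h$ on $T$, and $L_T(h)=\mathrm{err}_T(h)/|T|$ for its **empirical risk**. The **version space** is $V(T)=\{h\in\mathcal H:\mathrm{err}_T(h)=0\}$. The sample is **realizable** if $V(T)\ne\emptyset$.

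**Definition 2.1.** A **transductive instance** is a realizable sample $S=((x_t,y_t))_{t\in[n]}$. The **transductive error** of a learner $\mathcal A$ on $S$ is
$$\frac1n\sum_{t\in[n]}\big[\mathcal A(S_{-t})(x_t)\ne y_t\big],$$
where $S_{-t}$ omits the $t$th example. We call $\mathcal A$ a **transductive learner** if its worst-case error on instances of length $n$ tends to $0$.

### 2.3 Local Regularization

**Definition 2.2** (Asilis et al., 2024b). A **local regularizer** is a function $\psi:\mathcal H\times\mathcal X\to\mathbb R_{\ge0}$. It **induces** a learner $\mathcal A$ if, for every nonempty realizable $T$ and every $x$, we have $\mathcal A(T)(x)=h(x)$ for some minimizer $h$ of $\psi(\cdot,x)$ over $V(T)$. It **learns** $\mathcal H$ in a given model if it induces at least one learner and every induced learner succeeds in that model.

Our lower bound holds for two larger families of learners. The first is a local form of structural risk minimization (SRM).

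**Definition 2.3.** A **local SRM rule** consists of a penalty $\psi:\mathcal H\times\mathcal X\to\mathbb R_{\ge0}$ and a total order $\prec_x$ on $\mathcal H$ for each $x$. Given $T$ and $x$, it **selects** the $\prec_x$-first minimizer $h\in\mathcal H$ of
$$L_T(h)+\psi(h,x),$$
and predicts $h(x)$. The selection must exist whenever $T$ is realizable. The penalty and the orders may depend on the sample size and on randomness independent of the data. The rule is **global** if they do not depend on $x$.

**Definition 2.4.** A **version-space learner** is one whose prediction depends only on $V(T)$, the test point, the sample size, and independent randomness.

### 2.4 Amenability

Let $G$ be the group of maps $a\mapsto\lambda a+\theta$ of $\mathbb R^{11}$, with $\lambda>0$ and $\theta\in\mathbb R^{11}$. This group is solvable, and hence amenable as a discrete group. By the theorem of Følner (1955), for every finite $\Gamma\subset G$ and $\xi>0$ there is a finite nonempty $\Phi\subset G$ such that $|\Phi\gamma\setminus\Phi|\le\xi|\Phi|$ for all $\gamma\in\Gamma$. We use this through a finite form of Poincaré recurrence.

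**Lemma 2.5.** Let $\Gamma\subset G$ be finite, let $n,M\in\mathbb N$, and let $\xi>0$. There is a finite nonempty $\Phi\subset G$ such that, for every $\Lambda:G\to[0,n]$ and every $\gamma\in\Gamma$, a uniformly random $g\in\Phi$ satisfies
$$\Pr\Big[\min_{t\in[M]}\Lambda(g\gamma^t)\ge\Lambda(g)+\tfrac12\Big]\le\frac{2n+1}{M+1}+\xi .$$
Every left translate $g_0\Phi$ has the same property.

*Proof.* Choose $\Phi$ with $|\Phi\gamma^t\setminus\Phi|\le\xi|\Phi|$ for all $\gamma\in\Gamma$ and $t\in[M]$. This condition is preserved by left translation.

Call $g\in G$ *bad* if the displayed event holds. If $g\gamma^s$ is bad and $0\le s<t\le M$, then $\Lambda(g\gamma^t)\ge\Lambda(g\gamma^s)+1/2$. So at most $2n+1$ of the exponents $0,\dots,M$ give bad elements. For each such exponent $t$, we have $\Pr[g\text{ is bad}]\le\Pr[g\gamma^t\text{ is bad}]+\xi$. Averaging over $t$ proves the claim. ∎

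## 3 Cornered Classes

This section identifies the property of networks that the lower bound uses. We show that standard classes have it, and that it lets a fixed finite sample reduce the class, on a small region, to intersections of two halfspaces. Labels are binary in Sections 3 and 4.

A **pattern** on $\mathbb R^p$ is a finite set of hyperplanes together with a label for each open cell of their arrangement. We require each hyperplane to contain a common facet of two cells with different labels. Any arrangement with labeled cells becomes a pattern after deleting, one at a time, the hyperplanes that violate this requirement.

A pattern **fits** a sample if every point lies in an open cell with the correct label. It is **striped** if all its hyperplanes are parallel. A **corner** is a point near which the pattern agrees, wherever it is defined, with $[\ell_1>0>\ell_2]$ or its negation. Here $\ell_1,\ell_2$ are affine functions that vanish at the point and have linearly independent gradients.

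**Definition 3.1.** A class $\mathcal H\subseteq\{0,1\}^{\mathbb R^p}$ is **cornered** if there are an integer $K$ and a pattern $f$ with a corner such that:

- **(C1)** For every invertible affine map $A$, every sample that $f\circ A$ fits is realizable.
- **(C2)** Every realizable sample is fit by a pattern with at most $K$ hyperplanes that is striped or has no more cells than $f$.

**Proposition 3.2.** For $p\ge2$, the following classes are cornered.

1. For $k\ge2$, any class that contains all intersections of $k$ open halfspaces (or all intersections of $k$ closed halfspaces) and consists of Boolean functions of $k$ halfspaces.
2. The class of all $[F>0]$, where $F$ ranges over a fixed fully connected ReLU architecture with biases, an affine output unit, and at least two units in its first hidden layer.

The first case includes intersections of $k$ halfspaces, decision trees with $k$ halfspace queries, and fully connected threshold networks of any depth with $k$ units in the first hidden layer.

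*Proof.* (1) Take $k$ hyperplanes in general position tangent to a sphere. Let $f$ indicate the intersection of the corresponding halfspaces containing the sphere's center. Each hyperplane carries a facet. The facets are not all parallel, so there is a face of codimension two, and its relative interior consists of corners. Condition (C1) is immediate.

For (C2), take a hypothesis consistent with the sample. Shift its $k$ hyperplanes slightly so that they avoid the sample, without changing which sample points each halfspace contains. The resulting pattern has no more cells than $f$, because general position maximizes the number of cells (Matoušek, 2002, Section 6.1).

(2) Each network $F$ is continuous and agrees at every point with one of at most $K$ distinct affine functions $F_a$, where $K$ depends only on the architecture. The hyperplanes $\{F_a=F_b\}$ divide $\mathbb R^p$ into relatively open *faces*, and $F$ is affine on the closure of each face.

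Call $t\in\mathbb R$ *regular* if no $F_a$ is identically $t$ and $F$ is not identically $t$ on any face. All but finitely many values are regular. For regular $t$, the function $[F>t]$ is constant on each cell cut out by the hyperplanes $\{F_a=t\}$. It therefore gives a pattern $f_{F,t}$ with at most $K$ hyperplanes.

A sample consistent with $[F>0]$ is fit by $f_{F,t}$ for a small generic $t>0$. Conversely, a sample fit by $f_{F,t}\circ A$ is consistent with the hypothesis $x\mapsto[F(Ax+v)-t>0]$ for a small generic vector $v$.

The architecture can compute $1-\mathrm{ReLU}(x_1)-\mathrm{ReLU}(x_2)$, so some $f_{F,t}$ is not striped. Among all non-striped patterns of this form, let $f=f_{F,t}$ have the most cells. Then (C1) and (C2) hold, and it remains to find a corner.

Let $Z=\{F=t\}$, and let $Z_0$ be the part of $Z$ lying in faces of dimension at most $p-2$. The set $Z_0$ is closed, and by regularity it lies in finitely many flats of dimension at most $p-3$. Near a point of $Z\setminus Z_0$ there are two possibilities. Either $F$ is affine and nonconstant, or $F$ is the maximum or minimum of two distinct affine functions that agree on a face of dimension $p-1$. In the second case, the two gradients differ and have the same nonzero component along the face. They are thus independent, and the point is a corner.

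Suppose there is no corner. Then $Z$ coincides with a hyperplane near each point of $Z\setminus Z_0$. Let $\Pi$ be a hyperplane of $f$. The points of $\Pi\setminus Z_0$ near which $Z$ coincides with $\Pi$ form a nonempty, open and closed subset of the connected set $\Pi\setminus Z_0$. Hence $\Pi\subseteq Z$. But two hyperplanes of $f$ cross in a flat of dimension $p-2$, which contains a point outside $Z_0$. Near that point $Z$ is not a hyperplane, a contradiction. ∎

Now fix a cornered class. Change coordinates affinely, and exchange the labels if necessary, so that
$$f(s_1,s_2,z)=[s_1>0>s_2]\qquad\text{on }(-3,3)^p$$
wherever $f$ is defined. Here $z\in\mathbb R^{p-2}$. Let $D=[-2,2]^p$.

**Lemma 3.3.** There are a sample $T_0$ and a neighborhood $U$ of $0\in\mathbb R^{p-2}$ such that:

1. If $a\in U$, then $|\langle a,z\rangle|<1$ on $D$. Moreover, $T_0$ remains realizable after adding any finite set of points of $D$ labeled by $[s_1+\langle a,z\rangle>0>s_2+\langle a,z\rangle]$.
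2. If $h\in V(T_0)$ and $X\subset D$ is finite, then $h=[\ell_1>0>\ell_2]$ on $X$ for some affine $\ell_1,\ell_2$. The coefficient of $s_1$ in $\ell_1$ and that of $s_2$ in $\ell_2$ both equal $1$, and $|\ell_1-s_1|,|\ell_2-s_2|<1/2$ on $D$.

*Proof.* Put into $T_0$ one representative point from each cell of $f$. Next, for each hyperplane $\Pi$ of $f$, take a facet in $\Pi$ across which the label changes. Choose $Kp$ points in its relative interior, any $p$ of which are affinely independent. For each chosen point, add to $T_0$ the two points at normal distance $\kappa$ on either side. Label everything by $f$.

Suppose a pattern $f'$ with at most $K$ hyperplanes fits $T_0$. For small $\kappa$, each of these short segments has differently labeled ends, so it meets a hyperplane of $f'$. For each $\Pi$, some hyperplane $\Pi'$ of $f'$ therefore meets $p$ of the segments belonging to $\Pi$. By affine independence, $\Pi'\to\Pi$ as $\kappa\to0$, uniformly in $f'$. Orient each $\Pi'$ like $\Pi$, and fix $\kappa$ small enough that:

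- the $\Pi'$ are distinct and not all parallel;
- each representative has the same sign vector for the $\Pi'$ as for the $\Pi$;
- if the closure of a cell of $f$ misses $D$, then no point of $D$ has that cell's sign vector for the $\Pi'$.

The last condition can be met because $D$ is compact.

Given $h$ and $X$, apply (C2) to $T_0$ together with $X$ labeled by $h$. The resulting pattern $f'$ is not striped, so it has no more cells than $f$. The hyperplanes $\Pi'$ already create at least that many. Hence $f'$ has no other hyperplanes, and it has exactly the sign vectors of $f$, with the same labels.

A point of $X$ thus has the sign vector of a cell of $f$ that meets $(-3,3)^p$. The label of such a cell is determined by its signs at $\{s_1=0\}$ and $\{s_2=0\}$. Let $\ell_1,\ell_2$ be the normalized defining functions of the two corresponding hyperplanes of $f'$. For small enough $\kappa$ they satisfy claim 2.

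For claim 1, let $A_a(s_1,s_2,z)=(s_1+\langle a,z\rangle,\,s_2+\langle a,z\rangle,\,z)$. For $a$ near $0$, we have $|\langle a,z\rangle|<1$ on $D$, and $A_a$ keeps every point of $T_0$ in its cell. Follow $A_a$ by a small generic translation that decreases $s_1$ and increases $s_2$. The composition of $f$ with this map fits the enlarged sample, so (C1) applies. ∎

## 4 Failure of Regularization in the Transductive Model

We first build hard instances for an idealized pair of halfspaces with eleven parameters each. The proof of Theorem 4.4 then transfers them to an arbitrary cornered class.

A **probe** is a triple $\pi=(z,\tau_1,\tau_2)$ with $z\in[-1,1]^{11}$, $\tau_1\in\mathbb R\cup\{-\infty\}$ and $\tau_2\in\mathbb R\cup\{+\infty\}$. A pair $\alpha=(\alpha_1,\alpha_2)\in(\mathbb R^{11})^2$ gives it the label
$$\big[\langle\alpha_1,z\rangle>\tau_1\ \text{ and }\ \langle\alpha_2,z\rangle<\tau_2\big].$$
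A **$\delta$-copy** of $\alpha$ is a labeling of the probes under discussion that follows this formula after each finite threshold is moved by at most $\delta$. The moves may differ from probe to probe.

An element $g:a\mapsto\lambda a+\theta$ of $G$ acts on pairs coordinatewise, and on probes by
$$g\pi=\big(z,\ \lambda\tau_1+\langle\theta,z\rangle,\ \lambda\tau_2+\langle\theta,z\rangle\big).$$
Thus $g\alpha$ labels $g\pi$ as $\alpha$ labels $\pi$.

**The grid.** Fix $m\ge2$. We index the $N=m^2$ rows, and likewise the columns, by $[m]^2$. For $u,i\in[m]^2$, set
$$\varphi(u)=(|u|^2,u_1,1,u_2,1),\qquad\chi(i)=(1,-2i_1,i_1^2,-2i_2,i_2^2),$$
so that $\langle\chi(i),\varphi(u)\rangle=|u-i|^2$. For $u,v\in[m]^2$, let $\Sigma_{uv}$ be the sum of the ten entries of $\varphi(u)$ and $\varphi(v)$. Define
$$z_{uv}=\frac{(\varphi(u),\varphi(v),\Sigma_{uv})}{2\Sigma_{uv}},\qquad\pi_{uv}=(z_{uv},0,+\infty).$$
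The entries of $z_{uv}$ are positive and sum to $1$. Also, $z_{uv}$ is orthogonal to $\omega=\frac13(1,\dots,1,-1)$.

We use three types of **centers** in $\mathbb R^5\times\mathbb R^5\times\mathbb R$, called rows, columns and decoys:
$$r_i=(-\chi(i),0,0),\qquad c_j=(0,2m^2\chi(j),0)+\omega,\qquad d_{ij}=(-\chi(i),2m^2\chi(j),0)+2\omega .$$
Their inner products with $2\Sigma_{uv}z_{uv}$ are, respectively,
$$-|u-i|^2,\qquad 2m^2|v-j|^2,\qquad 2m^2|v-j|^2-|u-i|^2 .$$
Since $|u-i|^2<2m^2$, the centers orthogonal to $z_{ij}$ are exactly $r_i$, $c_j$ and $d_{ij}$. We call these three **incident** to $(i,j)$.

Attach an open cube to each center:
$$Q(r_i)=r_i+(0,\rho)^{11},\qquad Q(c_j)=c_j+(-\rho,0)^{11},\qquad Q(d_{ij})=d_{ij}+(-\rho,\rho)^{11}.$$
Take $\rho$ smaller than $1/10$ and smaller than every nonzero $|\langle w,z_{uv}\rangle|$ with $w$ a center. The sign of $\langle a,z_{uv}\rangle$ is then as follows.

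| Location of $a$ | Positive when | Negative when |
|---|---|---|
| $Q(r_i)$ | $u=i$ | $u\ne i$ |
| $Q(c_j)$ | $v\ne j$ | $v=j$ |
| $Q(d_{ij})$, for $(u,v)\ne(i,j)$ | $v\ne j$ | $v=j$ |

There are $N^2+2N$ cubes, but their union has a description of size $O(\sqrt N)$.

**Lemma 4.1.** For sufficiently small $\rho$, there are $25$ vectors $\zeta\in[-1,1]^{11}$, including $e_1,\dots,e_{11}$, with the following properties. For each $\zeta$, the sets $\langle Q(w),\zeta\rangle$ form at most $3m$ distinct open intervals, whose closures are disjoint. A point $a$ lies in some cube if and only if, for every $\zeta$, the value $\langle a,\zeta\rangle$ lies in one of these intervals.

*Proof.* Every coordinate of a center lies in $\frac13\mathbb Z$, and its fractional part determines the center's type. Let $P$ be the product of the eleven sets of coordinate values. Consider the fourteen coordinate pairs
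$$(l,11)\ \text{ for }l\le10,\qquad(2,3),\ (4,5),\ (7,8),\ (9,10).$$
A point of $P$ is a center exactly when its projection to each pair is the projection of some center. Indeed, the first ten pairs force a common type, and the last four enforce the form of $\chi$.

Within one type, each coordinate and each pair depends on at most one of $i_1,i_2,j_1,j_2$. So each takes at most $3m$ values on the centers.

Use the vectors $e_l$, together with $e_l+e_{l'}/\sqrt2$ for each pair $(l,l')$. The latter vector distinguishes all projections of $P$ to that pair. The interval $\langle Q(w),\zeta\rangle$ depends only on the relevant projection of $w$, and distinct projections give intervals shrinking to distinct points as $\rho\to0$. This proves the first property.

If $a$ passes the eleven coordinate tests, it is within $\rho$ in each coordinate of a unique $w\in P$. For small $\rho$, the other fourteen tests force $w$ to be a center. The coordinate tests then say that $a\in Q(w)$. The converse is clear. ∎

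Fix such a $\rho$. Choose $R$ so that $[-R+1,R-1]^{11}$ contains every cube, and put $B=[-R-1,R+1]^{11}$. Let $G_{ij}$ be the stabilizer of $\pi_{ij}$ in $G$. It contains every dilation about a point orthogonal to $z_{ij}$.

The next lemma says that the cubes incident to $(i,j)$ contain many copies of the other regions, under maps that the test point cannot detect. The use of two dilations in the second claim is modeled on the Mautner phenomenon of ergodic theory (Mautner, 1957).

**Lemma 4.2.** Let $M\in\mathbb N$ and $i,j\in[m]^2$.

1. There is $\gamma\in G_{ij}$ such that $\gamma^tB\subset Q(d_{ij})$ for all $t\in[M]$.
2. For each center $w$ not incident to $(i,j)$, there are $\beta_w,\gamma_w\in G_{ij}$ and $w'\in\{r_i,c_j\}$ such that $\gamma_w^s\beta_w^t\,\overline{Q(w)}\subset Q(w')$ for all $s,t\in[M]$.

*Proof.* For claim 1, take a sufficiently strong contraction about $d_{ij}$.

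For claim 2, let $\mu=\langle w,z_{ij}\rangle$, so that $|\mu|>\rho$. Suppose $\mu>0$. The point $o=w-\mu\mathbf 1$ is orthogonal to $z_{ij}$, and $\overline{Q(w)}\subseteq o+[\mu-\rho,\mu+\rho]^{11}$. If $\beta_w$ is a sufficiently strong expansion about $o$, then $\bigcup_{t\in[M]}\beta_w^t\,\overline{Q(w)}$ is a compact subset of $r_i+(0,\infty)^{11}$. Now let $\gamma_w$ be a sufficiently strong contraction about $r_i$. If $\mu<0$, argue in the same way with $c_j$ and the negative orthant. ∎

Let $\Gamma$ be the finite set of maps chosen in Lemma 4.2, over all $(i,j)$. Let $Y$ be the union of all the sets $\gamma^tB$ and $\gamma_w^s\beta_w^t\overline{Q(w)}$ appearing there. Then $Y$ is a compact subset of the union of the cubes, and it meets every cube.

**The samples.** Three groups of examples are shared by all rows and columns.

- The **fence** consists of the $44$ probes $(\pm e_l,-R,+\infty)$ and $(\pm e_l,-\infty,R)$, all labeled $1$.
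- The **toll** is the single probe $(e_{11},-1/2,+\infty)$, labeled $1$.
- The **selectors** are defined for each $\zeta$ of Lemma 4.1. Inside each of its intervals $J$, choose a compact interval $J^-$ whose interior contains $\langle Y,\zeta\rangle\cap J$. Take a bounded open interval containing $\langle B,\zeta\rangle+[-1,1]$, and remove the $J^-$. At most $3m+1$ gaps remain. For each gap $(\tau,\tau')$, take the probes $(\zeta,\tau,\tau')$ and $(-\zeta,-\tau',-\tau)$, both labeled $0$.

Let $E$ contain the toll once and each selector twice. Then $|E|\le100(3m+1)+1$, whatever the value of $M$. Define
$$\mathrm{Row}_i=E\text{ followed by }\big((\pi_{iv},1)\big)_{v\in[m]^2},\qquad \mathrm{Col}_j=E\text{ followed by }\big((\pi_{uj},0)\big)_{u\in[m]^2}.$$
Write $\mathrm{Row}_{ij}$ and $\mathrm{Col}_{ij}$ for these samples with the example at $\pi_{ij}$ removed.

**Lemma 4.3.** For sufficiently small $\delta>0$, the following hold for every pair $\alpha$, every $\delta$-copy of $\alpha$, and all $i,j$.

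1. If the copy fits the fence, then $\alpha\in B^2$.
2. If $\alpha\in(Y\cap Q(w))^2$, then the copy fits the fence. It fits $\mathrm{Row}_i$ if $w=r_i$, and $\mathrm{Col}_j$ if $w=c_j$. On each of $\mathrm{Row}_{ij}$ and $\mathrm{Col}_{ij}$, it makes no mistakes if $w\in\{r_i,c_j\}$, and exactly one if $w=d_{ij}$.
3. Suppose $\alpha\in B^2$, and the copy makes at most one mistake on at least one of $\mathrm{Row}_{ij}$ and $\mathrm{Col}_{ij}$. Then $\alpha\in Q(w)^2$ for some center $w$. If $w$ is incident to $(i,j)$, the copy makes equally many mistakes on the two samples. Otherwise it makes at least one mistake on each.

*Proof.* The statements about the fence hold whenever $\delta<1$.

Suppose $\alpha\in(Y\cap Q(w))^2$. For each $\zeta$, the values $\langle\alpha_1,\zeta\rangle$ and $\langle\alpha_2,\zeta\rangle$ lie in the same $J^-$, at a distance from its ends that is bounded below by compactness. They therefore lie on the same side of every gap. For small $\delta$, the copy fits all selectors.

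Conversely, suppose $\alpha\in B^2$ and the copy fits all selectors. This is the case in claim 3, because each selector appears twice. The two selectors of a gap $(\tau,\tau')$ give
$$\langle\alpha_1,\zeta\rangle>\tau+\delta\ \Longrightarrow\ \langle\alpha_2,\zeta\rangle\ge\tau'-\delta,$$
$$\langle\alpha_1,\zeta\rangle<\tau'-\delta\ \Longrightarrow\ \langle\alpha_2,\zeta\rangle\le\tau+\delta .$$
Take $2\delta$ smaller than the length of every gap. Then the two premises cannot both hold, so $\langle\alpha_1,\zeta\rangle$ is within $\delta$ of some $J^-$. Apply the first implication to the gap on the left of $J^-$, and the second to the gap on its right. It follows that $\langle\alpha_2,\zeta\rangle$ is within $\delta$ of the same $J^-$.

Fix compact intervals $J^+\subset J$ containing $J^-$ in their interiors. Let $Y^+$ be the set of points $a$ such that, for every $\zeta$, the value $\langle a,\zeta\rangle$ lies in some $J^+$. By Lemma 4.1, $Y^+$ is a compact subset of the union of the cubes. It contains $Y$ and does not depend on $\delta$. For small $\delta$, we have shown that $\alpha\in(Y^+\cap Q(w))^2$ for a single center $w$.

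By compactness, the signs in the table hold on $Y^+$ with a uniform margin. So for small $\delta$ the table gives the copy's labels. For $\delta<1/20$, the copy violates the toll exactly when $w$ is a decoy.

We can now count mistakes. An incident center labels all grid probes of $\mathrm{Row}_{ij}$ and $\mathrm{Col}_{ij}$ correctly, so its only possible mistake is the toll. A row $r_{i'}$ with $i'\ne i$ errs on every grid probe of $\mathrm{Row}_{ij}$, and on $\pi_{i'j}$ in $\mathrm{Col}_{ij}$. A column $c_{j'}$ with $j'\ne j$ errs on $\pi_{ij'}$ in $\mathrm{Row}_{ij}$, and on every grid probe of $\mathrm{Col}_{ij}$. Every other decoy pays the toll. The claims about $\mathrm{Row}_i$ and $\mathrm{Col}_j$ are also read from the table. ∎

**Theorem 4.4.** Let $\mathcal H$ be a cornered class on $\mathbb R^p$ with $p\ge13$, and let $\varepsilon\in(0,1/2)$. There is $\eta>0$ such that, for every sufficiently large $n$, some finitely supported distribution over transductive instances of length $n$ has both of the following properties.

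1. For every local SRM rule, with probability at least $1/2-\varepsilon$ over the instance and a uniformly random held-out index, the selected hypothesis mislabels the held-out point or has empirical risk greater than $\eta$.
2. Every version-space learner has expected transductive error at least $1/2-\varepsilon$.

*Proof.* Take $T_0$ and $U$ from Lemma 3.3. Put $b=|T_0|+52$ and $\eta=\varepsilon/(8b)$. Given $n$, set
$$m=\big\lfloor\sqrt{(1-\varepsilon/2)n}\big\rfloor,\qquad N=m^2,\qquad\xi=\frac{\varepsilon}{12N^2},\qquad M=\Big\lceil\frac{2n+1}{\xi}\Big\rceil .$$
Carry out the construction above with these $m$ and $M$, and take $\delta$ from Lemma 4.3. For large $n$, we have $N\ge(1-\varepsilon)n$ and $n-N-|E|\ge\varepsilon n/4$. Let $\Phi$ be given by Lemma 2.5 for $\Gamma,n,M,\xi$.

*From probes to points.* Represent a probe $\pi=(z,\tau_1,\tau_2)$ by the point
$$x(\pi)=(-\tau_1,-\tau_2,z,0,\dots,0)\in\mathbb R^p .$$
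If $\tau_1=-\infty$, the first coordinate is taken to be $1$. If $\tau_2=+\infty$, the second is taken to be $-1$.

Multiply $\Phi$ on the left by a strong contraction about the origin. We may then assume, for every $g\in\Phi$ and every probe $\pi$ of the construction, that the finite thresholds of $g\pi$ lie in $[-1,1]$. We may also assume that $gB$, padded with zeros, lies in $U$.

Choose $\delta'\in(0,1)$ with $5\delta'\le\lambda\delta$ for the ratio $\lambda$ of every $g\in\Phi$. The **pins** are the eight points with $z=0$ and
$$(s_1,s_2)\in\{(\pm\delta',-1),\ (\pm\delta',-2),\ (1,\pm\delta'),\ (2,\pm\delta')\},$$
labeled by $[s_1>0>s_2]$. Let $\mathcal H_0$ be the set of hypotheses consistent with $T_0$ and the pins.

Let $X$ consist of the pins and the finitely many points $x(g\pi)$ just described. For each $h\in\mathcal H_0$, fix $\ell_1,\ell_2$ as in Lemma 3.3(2). Let $\alpha(h)=(\alpha_1,\alpha_2)$ record their coefficients on the first eleven coordinates of $z$. On $X$ we can write
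$$\ell_1=s_1+\nu s_2+\nu'+\langle\alpha_1,z\rangle .$$
Since $\ell_2<0$ when $s_2\le-1$, the first four pins give $|\nu'-\nu|\le\delta'$ and $|\nu'-2\nu|\le\delta'$. Hence $|\nu s_2+\nu'|\le5\delta'$ when $|s_2|\le1$. Since $\ell_1>0$ when $s_1\ge1$, the other four pins give the same bound for $\ell_2$. Consequently:

> $(\ast)$ For $h\in\mathcal H_0$ and $g\in\Phi$, the labeling $\pi\mapsto h(x(g\pi))$ is a $\delta$-copy of $g^{-1}\alpha(h)$.

*The distribution.* Draw $g$ uniformly from $\Phi$. Independently, draw one of the $2N$ samples $\mathrm{Row}_i$, $\mathrm{Col}_j$ uniformly, and replace each of its probes $\pi$ by $x(g\pi)$.

The **anchors** are the $b$ examples consisting of $T_0$, the pins, and the fence under the same replacement. Fill the remaining $n-N-|E|$ positions with copies of the anchors, as evenly as possible and in a fixed way. For large $n$, each anchor appears more than $\eta n$ times.

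Each such sample is realizable. For $\mathrm{Row}_i$, take $a\in Y\cap Q(r_i)$. By Lemma 4.3(2), the pair $(a,a)$ fits the fence and $\mathrm{Row}_i$. The classifier of Lemma 3.3(1) with parameter $ga$ therefore labels their images correctly, and it also labels the pins correctly. That lemma gives realizability. Columns are handled in the same way.

*Coupling.* Fix $(i,j)$ and write $x_g=x(g\pi_{ij})$. For a given $g\in\Phi$, let $T$ and $T'$ be the training sets obtained by holding out $x_g$ from the instances for $\mathrm{Row}_i$ and $\mathrm{Col}_j$. The correct label is $1$ after $T$ and $0$ after $T'$.

By $(\ast)$ and claims 1 and 3 of Lemma 4.3, we have $V(T)=V(T')$. So a version-space learner errs on one of the two tasks. As $(i,j)$ varies, these $N^2$ pairs of tasks are disjoint. For each $g$ there are $2Nn$ equally likely tasks in total. The expected error is thus at least $N/(2n)\ge1/2-\varepsilon$, which proves claim 2.

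For claim 1, fix a local SRM rule and condition on its randomness. We need the following lemma.

> **Lemma 4.5.** For each $(i,j)$, the following holds with probability at least $1-\varepsilon$ over $g$. If the hypotheses selected on $(T,x_g)$ and $(T',x_g)$ both have empirical risk at most $\eta$, then they are equal.

*Proof of Lemma 4.5.* Measure the penalty in units of mistakes by setting
$$\Psi(h,x)=(n-1)\Big(\psi(h,x)-\inf_{h'\in\mathcal H}\psi(h',x)\Big).$$
The rule minimizes $\mathrm{err}+\Psi$. Since $\inf_h\Psi(h,x)=0$, a selected hypothesis has $\Psi\le n-1$. For $W\subseteq\mathbb R^{11}$ and any $g\in G$, define
$$\Lambda_W(g)=\min\Big\{n,\ \inf\big\{\Psi(h,x_g):h\in\mathcal H_0,\ \alpha(h)\in(gW)^2\big\}\Big\},$$
with $\inf\emptyset=\infty$. If $\gamma\in G_{ij}$, then $x_{g\gamma}=x_g$, and so $\Lambda_W(g\gamma)=\Lambda_{\gamma W}(g)$.

Take the maps of Lemma 4.2. Apply Lemma 2.5 to $\Lambda_B$ with $\gamma$. For each non-incident center $w$, apply it twice more: to $\Lambda_{Q(w)}$ with $\beta_w$, and to $g\mapsto\min_{t\in[M]}\Lambda_{Q(w)}(g\beta_w^t)$ with $\gamma_w$. There are at most $6N^2$ applications, each failing with probability at most $2\xi$. Hence, with probability at least $1-\varepsilon$,
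$$\min_{t\in[M]}\Lambda_{\gamma^tB}(g)<\Lambda_B(g)+1,\tag{1}$$
$$\min_{s,t\in[M]}\Lambda_{\gamma_w^s\beta_w^tQ(w)}(g)<\Lambda_{Q(w)}(g)+1\quad\text{for all non-incident }w.\tag{2}$$

Fix such a $g$, and abbreviate $\Psi(\cdot,x_g)$ to $\Psi$. Let $h$ be selected on $T$, with empirical risk at most $\eta$. Then $h$ satisfies every anchor. So $h\in\mathcal H_0$ and $\alpha(h)\in(gB)^2$, which gives $\Lambda_B(g)\le\Psi(h)\le n-1$.

The left side of (1) is now less than $n$. There is therefore some $h^\circ\in\mathcal H_0$ with $g^{-1}\alpha(h^\circ)\in(Y\cap Q(d_{ij}))^2$ and $\Psi(h^\circ)<\Psi(h)+1$. By $(\ast)$ and Lemma 4.3(2), $\mathrm{err}_T(h^\circ)=1$. Since $h$ is a minimizer,
$$\mathrm{err}_T(h)+\Psi(h)\le1+\Psi(h^\circ)<2+\Psi(h).$$
Thus $\mathrm{err}_T(h)\le1$. Lemma 4.3(3) then places $g^{-1}\alpha(h)$ in $Q(w)^2$ for some center $w$.

Suppose $w$ is not incident to $(i,j)$. Then $\mathrm{err}_T(h)\ge1$ and $\Lambda_{Q(w)}(g)\le\Psi(h)$. By (2), some $h^\circ\in\mathcal H_0$ has $\Psi(h^\circ)<\Psi(h)+1$ and $g^{-1}\alpha(h^\circ)\in(Y\cap Q(w'))^2$, where $w'\in\{r_i,c_j\}$. This hypothesis makes no mistakes on $T$. Its objective is strictly smaller than that of $h$, a contradiction.

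So $w$ is incident, and $\mathrm{err}_T(h)=\mathrm{err}_{T'}(h)$. The same argument applies to the hypothesis $h'$ selected on $T'$. The two objectives therefore agree on $\{h,h'\}$. Both selections break ties by $\prec_{x_g}$, so $h=h'$. ∎

A single hypothesis cannot be correct on both tasks. So, on the event of Lemma 4.5, at least one of the two selections mislabels $x_g$ or has empirical risk above $\eta$. Summing over $(i,j)$, the probability in claim 1 is at least
$$\frac{(1-\varepsilon)N^2}{2Nn}\ge\frac{(1-\varepsilon)^2}{2}\ge\frac12-\varepsilon .\qquad∎$$

**Corollary 4.6.** Let $\mathcal H$ be any class from Proposition 3.2, with $p\ge13$.

1. No local regularizer learns $\mathcal H$ transductively. If it induces a learner, it induces one with worst-case error at least $1/2-o(1)$.
2. For large $n$, every local SRM rule with penalty in $[0,\eta]$ has worst-case expected error at least $1/2-\varepsilon$, where $\eta$ is as in Theorem 4.4.
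3. For large $n$, every global SRM rule, with no restriction on its penalty, has worst-case expected error at least a positive constant depending only on $\mathcal H$.
4. In the ReLU case, consider minimizing a function of the weights subject to $F\ge1$ on positive examples and $F\le-1$ on negative examples, with ties broken by a fixed order. Any learner of this form has worst-case error at least $1/2-o(1)$.

*Proof.* For claim 1, break ties by a well-ordering of $\mathcal H$. This gives an induced learner that is a version-space learner.

For claim 2, comparison with the target shows that the selected hypothesis has empirical risk at most $\eta$.

For claim 3, fix the rule's randomness and an instance $S$. Let $h_t$ be the hypothesis selected on $S_{-t}$. Among $h_1,\dots,h_n$, let $\bar h$ minimize $\mathrm{err}_S+\Psi$, with ties broken by $\prec$. If $h_t$ is correct at $x_t$, restoring example $t$ leaves its objective unchanged and does not lower that of $\bar h$. This forces $h_t=\bar h$. In particular, every mistake of $\bar h$ on $S$ is a leave-one-out mistake.

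So if the transductive error is below $\eta/2$, every correct $h_t$ has empirical risk at most $\eta$. In all cases, then, the transductive error is at least $\eta/2$ times the fraction of indices counted in Theorem 4.4(1). Taking $\varepsilon=1/4$ gives expected error at least $\eta/8$.

For claim 4, a network $F$ is feasible exactly when $[F>t]\in V(T)$ for all $t\in(-1,1)$. The feasible set is thus determined by $V(T)$, and the learner is a version-space learner. ∎

**Remark 4.7.** The constant $1/2$ in Theorem 4.4 is optimal. A randomized local regularizer can choose a uniformly random label and prefer the hypotheses that assign it to the test point. It is then correct with probability at least $1/2$.

## 5 Separating the PAC and Transductive Models

A distribution $\mathcal D$ over examples is **realizable** if some $h\in\mathcal H$ has zero error under it. A learner is a **PAC learner** if, for all $\varepsilon,\delta>0$, it has error at most $\varepsilon$ with probability at least $1-\delta$ once its i.i.d. training set is large enough, uniformly over realizable $\mathcal D$.

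**Corollary 5.1.** For $p\ge13$, the intersections of halfspaces, decision trees, threshold networks and ReLU networks of Section 3 are PAC learned by a regularizer that ignores the test point. No local regularizer learns any of them transductively.

*Proof.* In each class, a realizable sample can be realized with strict inequalities by shifting biases. It can therefore be realized with rational parameters. Enumerate the hypotheses with rational parameters as $h_1,h_2,\dots$. Set $\psi(h_t)=1-1/t$, and set $\psi=1$ on all other hypotheses.

The induced learner returns the first consistent $h_t$. It is an empirical risk minimizer for a class of finite VC dimension, and hence a PAC learner (Blumer et al., 1989). The second statement is Corollary 4.6(1). ∎

We turn to the class of Jafar et al. (2025), whose domain is $\mathbb N$. Let $d\ge1$, and let $A,B\in\{0,1\}^{2d}$ be such that $A\oplus B$ has exactly $d$ zeros. Indexing positions by residues modulo $2d$, define
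$$h_{A,B}(x)=\begin{cases}(0,A)&\text{if }(A\oplus B)(x\bmod 2d)=0,\\(1,B)&\text{otherwise.}\end{cases}$$
The class $\mathcal H_{\rm otp}$ consists of all such functions.

The transductive lower bound for $\mathcal H_{\rm otp}$ uses training sets that contain all but one of the residues carrying some label. An i.i.d. sample can do this too, but then the missing residue is unlikely to be tested. When many residues are missing, a regularizer has room to act.

**Theorem 5.2.** Let $\mathrm{run}(h,x)=\min\{t\ge1:h(x+t)\ne h(x)\}$. The local regularizer $\psi(h,x)=1/\mathrm{run}(h,x)$ PAC learns $\mathcal H_{\rm otp}$. On $n\ge2$ i.i.d. examples from a realizable distribution, every induced learner has expected error at most
$$3\sqrt{\frac{\ln n}{n}}+\frac4n .$$

*Proof.* Runs are finite, since both labels occur in every period. One example determines $d$, so the version spaces are finite and $\psi$ induces a learner.

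Draw $n+1$ examples and use the last, at the point $x$, as the test example. If the training set contains both labels, it determines the target, and there is no error. The probability that all training labels agree but differ from the test label is at most $1/(n+1)$, because at most one of the $n+1$ indices can play this role.

In the remaining case, all $n+1$ examples have the same label $y$. Let $R$ be the set of training residues modulo $2d$, and put $u=d-|R|$. The consistent hypotheses correspond to the $d$-element sets of residues containing $R$, each such set being where the hypothesis equals $y$. An error requires the residue of $x$ to lie outside $R$, in which case $u\ge1$.

Some $d$-element set contains both $R$ and the residues of $x,x+1,\dots,x+u-1$. So some consistent hypothesis is correct at $x$ and has run at least $u$. Let $\Delta$ be the forward cyclic distance from $x$ to $R$. Every consistent hypothesis that is wrong at $x$ has run at most $\Delta$. An error therefore implies $\Delta\ge u$.

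Put $u_0=\sqrt{n/\ln n}$. We bound the errors in two ranges of $u$.

*Errors with $u\ge u_0$.* Condition on the multiset of all $n+1$ examples, and let $R^+$ be its set of residues. Consider the indices whose removal leaves the test residue unseen and gives $\Delta\ge u\ge u_0$. These indices have distinct residues, and they share the value $u=d-|R^+|+1$. Their values of $\Delta$ are lengths of distinct gaps between consecutive elements of $R^+$. These lengths sum to at most $2d\le2(n+u)$, so there are at most $2n/u_0+2$ such indices. By exchangeability, this range contributes probability at most $2/u_0+2/n$.

*Errors with $u<u_0$.* Call a residue *heavy* if its probability is at least $(\ln n)/n$. A given heavy residue is missing from the training set with probability at most $1/n$. So the test residue is both heavy and unseen with probability at most $1/n$. Given the training set, any other error in this range occurs on one of fewer than $u_0$ residues, each of probability below $(\ln n)/n$. This range contributes at most $1/n+u_0(\ln n)/n$.

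Adding the three contributions gives the stated bound. Markov's inequality then gives the PAC guarantee. ∎

## 6 Conclusion

Learnability by local regularizers is strictly more demanding in the transductive model than in the PAC model. The gap appears on the secret-sharing class, contrary to the conjecture of Jafar et al. It also appears, with transductive error tending to $1/2$, on intersections of two halfspaces and on fully connected ReLU and threshold networks.

The lower bound has three limits. It concerns regularizers over the target class itself, and does not cover a learner that uses a larger architecture than the target. For penalties that depend on the test point, it does not exclude rules that succeed by selecting hypotheses with empirical risk bounded away from zero. Finally, we have not optimized the dimension $13$, and we do not know whether local regularizers learn polygons in the plane transductively.
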